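\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,adjustbox,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{proske}{Proof Sketch}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Private ERM without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time of differentially private convex optimization. Zhang, Zheng, Mou and Wang obtained nearly linear time for smooth and strongly convex losses, paying the condition number in both utility and time. We remove the smoothness assumption. For Lipschitz losses, convex or strongly convex, and for both $\eps$-DP and $(\eps,\delta)$-DP, our algorithm attains the optimal excess population risk with $\tilde O(n)$ first-order oracle calls in every dimension. It attains the optimal excess empirical risk with $\tilde O(n+T_0)$ calls, where $T_0$ is the iteration count of non-private SGD at the same accuracy. None of these risk bounds loses a logarithmic factor. For population risk, the best previous algorithms needed about $n^{4/3}$ calls in the worst case, and whether nearly linear complexity is possible was an open problem. Our method is an SGD with logarithmically many momentum vectors, which are restarted at random points on dyadic time scales. Its analysis uses volume preservation in place of contractivity.
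\end{abstract}

\section{Introduction}

Models trained on personal records can reveal those records. Differential privacy \cite{DMNS} limits this risk by requiring that no single record has much effect on the distribution of the output. Many learning procedures are instances of empirical risk minimization (ERM), so the price of privacy for ERM, in accuracy and in computation, is a basic question.

For convex losses the price in accuracy is known. Following the work of Chaudhuri et al.\ \cite{CMS}, it was determined in \cite{BST,SU,BFTT}. With $n$ examples in dimension $d$, put
\begin{equation}\label{eq:rho}
\rho=\frac{d}{n\eps}\quad\text{for $\eps$-DP},\qquad
\rho=\frac{\sqrt{d\ln(1/\delta)}}{n\eps}\quad\text{for $(\eps,\delta)$-DP}.
\end{equation}
For $L$-Lipschitz losses with a minimizer of norm at most $D$, and $\delta$ in the usual range, the optimal excess empirical risk is of order $LD\rho$. Under $\mu$-strong convexity it is $L^2\rho^2/\mu$. For population risk, $\rho$ is replaced by $\rho+n^{-1/2}$.

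The price in computation is less clear. The noisy SGD of \cite{BST} evaluates $n^2$ gradients. Zhang et al.\ \cite{ZZMW} showed that for $\beta$-smooth losses, with $\kappa=\beta/\mu$, gradient descent followed by output perturbation reaches empirical error $O(\kappa L^2\rho^2/\mu)$ using $\tilde O(\kappa n)$ gradients. Feldman et al.\ \cite{FKT} later obtained the optimal population risk with $n$ gradients for sufficiently smooth losses. Both arguments rest on the fact that a gradient step on a smooth convex function does not expand distances. This fails without smoothness \cite{BFGT}, and the best general bounds \cite{AFKT,KLL,Resque} then rise to about $n^{4/3}$. Nearly linear complexity was known in special cases, such as generalized linear losses \cite{BGM}, very small $\eps$ \cite{AMU}, and $n\gtrsim d^2/\eps^3$ \cite{Resque}. Two questions remain.
\begin{itemize}
\item[1.] Can the optimal population risk be reached with nearly $n$ gradient evaluations for all Lipschitz convex losses? This has been posed repeatedly as an open problem; see \cite{Resque} and, for its status in 2026, \cite{MN}.
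\item[2.] Can the condition number be removed from both the utility and the running time in \cite{ZZMW}, for pure as well as approximate privacy, at a cost comparable to non-private SGD?
\end{itemize}
We answer both questions affirmatively.

Our algorithm starts from two known tools. One is tree aggregation \cite{DNPR,CSS}, whose direct use in optimization gives error about $d^{1/4}/\sqrt{n\eps}$ \cite{Kairouz}. The other is to query gradients at running averages \cite{NS,Cut}. The two were combined for smooth losses in \cite{ZTC}, and \cite{CGT} has a related accelerated method. We add one ingredient: every noise vector in the tree is itself moved by the gradients, like a momentum. (Several momenta with different time scales are used in \cite{AggMo}, for damping.) The whole run then becomes a volume-preserving transformation of its noise. A change of variables shows that the roughly $2T$ noise vectors used in $T$ steps harm the optimization only as much as $O(\log T)$ of them. This step adapts the argument behind Jarzynski's identity in statistical physics \cite{Jar}, and the volume preservation is the same as in Hamiltonian Monte Carlo \cite{HMC}. Our contributions are as follows.
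\begin{itemize}
\item[1.] We give a single-pass $(\eps,\delta)$-DP algorithm with excess population risk $O(LD(n^{-1/2}+\rho\log^{3/2}n))$ for all Lipschitz convex losses. Its entire trajectory is private (Corollary~\ref{cor:onepass}).
\item[2.] With $\tilde O(n)$ oracle calls we obtain the optimal population risk up to a constant factor, for convex and strongly convex losses and for both notions of privacy. With $\tilde O(n+\rho^{-2})$ calls we do the same for empirical risk (Theorems~\ref{thm:cost}--\ref{thm:cvx}).
\end{itemize}

\begin{table}[t]
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|l|c|c|l|c|c|}
\hline
 & Needs smoothness & Privacy & Risk & Utility & Oracle calls\\
\hline
Zhang et al.\ \cite{ZZMW} & yes & both & empirical, S.C. & $\kappa\rho^2$ & $\kappa n$\\
Zhang et al.\ \cite{ZZMW} & yes & both & empirical & $\beta^{1/3}\rho^{2/3}$ & $n(\beta/\rho)^{2/3}$\\
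Kulkarni et al.\ \cite{KLL} & no & $(\eps,\delta)$ & empirical & $\rho$ & $n^{3/2}d^{-1/8}+\rho^{-2}$\\
Theorem~\ref{thm:sc} & no & both & empirical, S.C. & $\rho^2$ & $n+\rho^{-2}$\\
Theorem~\ref{thm:cvx} & no & both & empirical & $\rho$ & $n+\rho^{-2}$\\
\hline
Feldman et al.\ \cite{FKT} & yes & $(\eps,\delta)$ & population & $n^{-1/2}+\rho$ & $n$\\
Asi et al.\ \cite{AFKT} & no & $(\eps,\delta)$ & population & $n^{-1/2}+\rho$ & $\min\{n^{3/2},n^2/\sqrt d\}$\\
Carmon et al.\ \cite{Resque} & no & $(\eps,\delta)$ & population & $n^{-1/2}+\tilde O(\rho)$ & $n+\min\{(nd)^{2/3},n^{4/3}\}$\\
Theorem~\ref{thm:sc} & no & both & population, S.C. & $n^{-1}+\rho^2$ & $n$\\
Theorem~\ref{thm:cvx} & no & both & population & $n^{-1/2}+\rho$ & $n$\\
\hline
\end{tabular}
\end{adjustbox}
\caption{Known and new bounds, with $L,D,\mu,\eps$ treated as constants. S.C.\ stands for strongly convex. The last column omits logarithmic factors.}
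\label{tab:cmp}
\end{table}

\paragraph{Comparison with existing results}
Table~\ref{tab:cmp} lists the closest bounds. Relative to \cite{ZZMW}, the parameter $\beta$ disappears. Relative to the non-smooth state of the art, the saving is polynomial for $n^{1/2}\ll d\ll n^2$ in the population problem. For example, when $n\le d\le n^{4/3}$, the cost of optimal empirical or population risk drops from $n^{4/3}$ to $n$. For pure privacy without smoothness, polynomial-time methods are known \cite{BST,LWMW,Lowy}, but we know of no earlier one that is nearly linear in general dimension.

Menart and Nikolov \cite{MN} give a lower bound, as large as about $n^{4/3}$, for methods that privatize each minibatch of gradients separately. Our algorithm lies outside that model, because it keeps raw gradients from one step to the next. They also give a lower bound for unrestricted $(\eps,\delta)$-DP algorithms, which is $\tilde\Omega(n)$ for constant $\eps$ and empirical error of order $\max\{\rho,n^{-1/2}\}$. We match it up to logarithmic factors.

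\section{Preliminaries}

\subsection{Setting}

Given a dataset $S=(\xi_1,\dots,\xi_n)$, the empirical risk is $F(w,S)=\frac1n\sum_i f(w,\xi_i)$, with minimizer $\hat w$. When the examples are i.i.d., the population risk is $G(w)=\E f(w,\xi)$, with minimizer $w^*$. An \emph{oracle call} returns $f(w,\xi_i)$ and a subgradient $\nabla f(w,\xi_i)$, where $\nabla f$ is any fixed measurable selection. We use exact real arithmetic. Norms are Euclidean, $\Pi_R$ is the projection onto $\{\|w\|\le R\}$, and $O(\cdot)$ hides only absolute constants. We work under one of two assumptions, the first being the default.

\begin{assumption}\label{as:cvx}
Each $f(\cdot,\xi)$ is convex and $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}\label{as:sc}
On the ball $\{\|w\|\le 2D\}$, each $f(\cdot,\xi)$ is $\mu$-strongly convex and $\|\nabla f(w,\xi)\|\le L$.
\end{assumption}

These are the assumptions on the loss in Theorems 3 and 2 of \cite{ZZMW}, respectively, with smoothness deleted. Under Assumption~\ref{as:cvx}, a closed convex constraint set $\mathcal W$ can be handled by adding $L\,\mathrm{dist}(w,\mathcal W)$ to every loss and projecting the final output onto $\mathcal W$.

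\subsection{Differential Privacy}

Two datasets of the same size are neighbors if they differ in one entry.

\begin{definition}[\cite{DMNS,BS}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\eps\Pr(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. The case $\delta=0$ is called $\eps$-DP. It is $\nu$-zCDP if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $a\nu$.
\end{definition}

Throughout, $0<\eps\le1$ and $0\le\delta\le1/3$, so $\rho\ge 1/n$.

\begin{lemma}[\cite{BS}]\label{lem:zcdp}
\begin{enumerate}
\item Suppose two processes each output a finite sequence of vectors and that, given any common history, their $j$-th outputs are Gaussian with covariance $\sigma_j^2I$ and means at distance at most $\Delta_j$, for constants $\sigma_j,\Delta_j$. Then their R\'enyi divergence of order $a$ is at most $a\sum_j\Delta_j^2/(2\sigma_j^2)$.
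\item The zCDP parameter adds under adaptive composition. It is preserved by post-processing and by mixing over data-independent randomness.
\item For $\delta>0$, $\nu$-zCDP implies $(\nu+2\sqrt{\nu\ln(1/\delta)},\delta)$-DP. In particular, $\nu=\eps^2/(9\ln(1/\delta))$ suffices for $(\eps,\delta)$-DP.
\end{enumerate}
\end{lemma}

\section{Main Results}

We first present the basic algorithm, which contains the new idea, and then derive the optimal rates from it. This section gives sketches. Complete proofs are in the appendix.

\subsection{The basic algorithm}

Algorithm~\ref{alg:base} runs for $B$ epochs of $N=2^m$ steps. It maintains an SGD iterate $z$ and momenta $v_0,\dots,v_{m-1}$, all of which receive the same gradients. Every $2^\ell$ steps, $v_\ell$ is discarded and restarted at a Gaussian point.

\begin{algorithm}[ht]
\caption{Private SGD with Restarted Momenta}\label{alg:base}
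\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require dataset $S$, point $w_0$, integers $m\ge1$ and $1\le B\le N:=2^m$, indices $i_1,\dots,i_T$ with $T:=BN$, step size $\eta>0$, noise level $\sigma\ge\eta L$
\State draw $s,z\sim\cN(0,\sigma^2I)$ independently
\For{$t=1$ to $T$}
  \State for each $0\le\ell<m$ such that $2^\ell$ divides $t-1$, draw a fresh $v_\ell\sim\cN(0,\sigma^2I)$
  \State $y_t:=z+\frac1m\sum_{\ell=0}^{m-1}v_\ell$
  \State $s:=s+y_t$, \quad $w_t:=w_0+s/(t+1)$
  \State $g_t:=\nabla f(w_t,\xi_{i_t})$
  \State $z:=z-\eta g_t$, \quad and $v_\ell:=v_\ell-\eta g_t$ for all $\ell$
  \State if $N$ divides $t$ and $t<T$, add a fresh $\chi\sim\cN(0,\frac{\sigma^2}{B}I)$ to $z$
\EndFor
\Ensure $w_T$
\end{algorithmic}
\end{algorithm}

A \emph{block} of level $\ell<m$ is an interval $A=\{a2^\ell+1,\dots,(a+1)2^\ell\}\subseteq\{1,\dots,T\}$, that is, one lifetime of $v_\ell$. Write $\zeta_A$ for the Gaussian vector drawn at its start, $g(A)=\sum_{t\in A}g_t$, and $\zeta_A'=\zeta_A-\eta g(A)$ for the value of $v_\ell$ at its end. The key quantity is the total squared norm that the momenta lose,
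\[
W=\sum_A\big(\|\zeta_A\|^2-\|\zeta'_A\|^2\big),
\]
summed over the blocks of all levels. There are at least $T$ blocks, and the gradients depend on the noise in an arbitrary, discontinuous way. Even so, $W$ is small.

\begin{lemma}\label{lem:energy}
For every fixed dataset and sequence of indices, $\E W\le16\,\sigma^2d\ln T$.
\end{lemma}

\begin{proske}
Each step translates $s$ by a function of $z$ and the momenta, and then translates $z$ and the momenta by a function of $s$. Both maps preserve volume, with no regularity required of $\nabla f$. So the Gaussian vectors $\zeta_A$ can shrink overall only if $(s,z)$ spreads out. This pair has $2d$ coordinates and grows by at most a polynomial in $T$.
\end{proske}

\begin{theorem}[Privacy guarantee]\label{thm:priv}
Fix the indices, and suppose that each index occurs at most $k$ times in each epoch. Then the sequence $(w_1,\dots,w_T)$ is $\nu$-zCDP with
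\[
\nu=\frac{2B(4m^3+B-1)\,k^2\eta^2L^2}{\sigma^2}.
\]
\end{theorem}

\begin{proske}
The gradients held in $z$ and the momenta can be regrouped by dyadic blocks. This expresses $y_t$ as the output of a tree mechanism with weighted nodes.
\end{proske}

\begin{theorem}[Utility guarantee]\label{thm:util}
Suppose $\xi_{i_1},\dots,\xi_{i_T}$ are i.i.d., and let $\cL(w)=\E f(w,\xi_{i_1})$. For every $u\in\R^d$,
\[
\E\,\cL(w_T)-\cL(u)\le\frac{\|u-w_0\|^2+13\sigma^2d}{\eta T}+\eta L^2 .
\]
\end{theorem}

\begin{proske}
By convexity, $T$ times the error is essentially at most $\sum_t\E\langle g_t,w_0+y_t-u\rangle$. The part due to $z$ is the usual regret of gradient descent. The part due to the momenta telescopes inside each block and is at most $\E W/(2m\eta)+\eta TL^2/2$. Now apply Lemma~\ref{lem:energy}.
\end{proske}

This is the bound for ordinary SGD with the starting point moved by $O(\sigma\sqrt d)$. Taking a single epoch already answers the first question up to a logarithmic factor.

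\begin{corollary}\label{cor:onepass}
Let $n\ge2$, $\delta>0$ and $\|w^*\|\le D$. With $B=1$, $m=\lfloor\log_2n\rfloor$, $i_t=t$ and suitable $\eta,\sigma$, Algorithm~\ref{alg:base} is $(\eps,\delta)$-DP, uses at most $n$ subgradients and $O(nd\log n)$ arithmetic operations, and satisfies
\[
\E\,G(w_T)-G(w^*)=O\left(LD\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}\,\log^{3/2}n}{n\eps}\right)\right).
\]
\end{corollary}

\subsection{Strongly convex and convex cases}

The logarithmic loss comes from the term $m^3$ in Theorem~\ref{thm:priv}, and it disappears when $B=m^3$. We use this choice to approximate the proximal point
\[
P_\lambda(c)=\arg\min_w\Big\{F(w,S)+\frac\lambda2\|w-c\|^2\Big\}.
\]
To treat both notions of privacy together, say that an algorithm has \emph{privacy cost} $b\in(0,1]$ if it is $b\eps$-DP (when $\delta=0$) or $b^2\eps^2/(9\ln(1/\delta))$-zCDP (when $\delta>0$). An adaptive composition whose costs sum to at most $1$ is $(\eps,\delta)$-DP.

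\begin{lemma}\label{lem:prox}
Let $c\in\R^d$, $\lambda>0$, $b\in(0,1]$ and $r\ge\rho/b$. There is an algorithm with privacy cost $b$ whose output $c'$ satisfies
\[
\E\|c'-P_\lambda(c)\|^2\le\frac1{16}\|P_\lambda(c)-c\|^2+O\Big(\frac{L^2r^2}{\lambda^2}\Big).
\]
It makes $O((n\log n+r^{-2})\log^3n)$ oracle calls, and its arithmetic cost is $O(d\log n)$ times this bound.
\end{lemma}

\begin{proske}
For $\delta>0$, run Algorithm~\ref{alg:base} on the regularized loss with uniformly random indices. For $\delta=0$ we use the known device of rounding the output to a finite set and mixing with a fixed distribution (see \cite{LWMW} for purification in general). The lemma asks only for constant relative precision. So when $d\ge\ln n$ the finite set has $e^{O(d)}$ points, and no logarithm is lost. Smaller $d$ is handled by output perturbation.
\end{proske}

Assumption~\ref{as:sc} bounds the gradients only on a ball, so in that case we first extend the losses.

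\begin{lemma}\label{lem:ext}
Under Assumption~\ref{as:sc}, each loss $f$ agrees on $\{\|w\|\le2D\}$ with a convex $3L$-Lipschitz function $\tilde f$ on $\R^d$ such that $\tilde f(w)\ge f(\Pi_{2D}w)$. An oracle call to $\tilde f$ needs at most two calls to $f$.
\end{lemma}

The outer loop is a version of the localization technique of \cite{FKT,AFKT}. Assume $n\ge100$ and $\rho\le1$, since otherwise the output $0$ meets all the risk bounds below. Fix an accuracy $\alpha\in[\rho,1]$. The call $\textsc{Round}(c,\lambda,b)$ applies Lemma~\ref{lem:prox} with $r=2\alpha/b$ in one of two modes.
\begin{itemize}
\item In \emph{empirical mode}, it uses all of $S$ and has privacy cost $b$.
\item In \emph{population mode}, it uses $\lfloor bn\rfloor$ previously unused examples and has privacy cost $1$. In this mode we take $\alpha=\max\{\rho,n^{-1/2}\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Localized Private SGD with Restarted Momenta}\label{alg:outer}
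\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require dataset $S$, mode, $(\eps,\delta)$, $\alpha$, $L$, $D$, $\mu$ (with $\mu=0$ under Assumption~\ref{as:cvx})
\State $J:=\lceil\log_2n\rceil$, \quad $b_j:=\frac14(\frac23)^j$, \quad $c:=0$, \quad $\lambda_1:=L\alpha/D$
\If{$\mu>0$}
  \State replace $f$ by $\tilde f$ and $L$ by $3L$, and set $\lambda_1:=\mu$
  \State \textbf{for} $j=J$ down to $1$ \textbf{do} $c:=\Pi_D\,\textsc{Round}(c,\mu/64,b_j)$
\EndIf
\State \textbf{for} $j=1$ to $J$ \textbf{do} $c:=\textsc{Round}(c,16^{j-1}\lambda_1,b_j)$
\Ensure $w_{priv}=\Pi_{2D}\,c$ if $\mu>0$, and $w_{priv}=c$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
In either mode, Algorithm~\ref{alg:outer} is $(\eps,\delta)$-DP, including for $\delta=0$. It makes $O((n\log n+\alpha^{-2})\log^4n)$ oracle calls, and its arithmetic cost is $O(d\log n)$ times this bound. In population mode the number of calls is $O(n\log^5n)$.
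\end{theorem}

\begin{theorem}\label{thm:sc}
Under Assumption~\ref{as:sc}, Algorithm~\ref{alg:outer} satisfies the following.
\begin{enumerate}
\item In empirical mode, if $\|\hat w\|\le D$, then $\E F(w_{priv},S)-F(\hat w,S)=O(L^2\alpha^2/\mu)$. For $\alpha=\rho$ this is
\[
O\Big(\frac{L^2d^2}{\mu n^2\eps^2}\Big)\ \text{ under $\eps$-DP},\qquad
O\Big(\frac{L^2d\ln(1/\delta)}{\mu n^2\eps^2}\Big)\ \text{ under $(\eps,\delta)$-DP}.
\]
\item In population mode, if $\|w^*\|\le D$, then $\E\,G(w_{priv})-G(w^*)=O\big(\frac{L^2}{\mu}(\frac1n+\rho^2)\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cvx}
Under Assumption~\ref{as:cvx}, Algorithm~\ref{alg:outer} satisfies the following.
\begin{enumerate}
\item In empirical mode, if $\|\hat w\|\le D$, then $\E F(w_{priv},S)-F(\hat w,S)=O(LD\alpha)$.
\item In population mode, if $\|w^*\|\le D$, then $\E\,G(w_{priv})-G(w^*)=O\big(LD(n^{-1/2}+\rho)\big)$.
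\end{enumerate}
\end{theorem}

\begin{proske}
Each round of the first loop divides the mean squared distance to the minimizer by four, up to an additive error. The second loop converts distance into function value. In both loops the additive errors form a geometric series.
\end{proske}

The term $\alpha^{-2}$ is the iteration count of non-private SGD at the same accuracy. It exceeds $n$ only if one asks for an empirical error below the statistical error. In that regime, on smooth and well-conditioned losses, methods that exploit smoothness, such as \cite{ZZMW}, can still be faster.

\section{Conclusion}

Smoothness is not needed for efficient private convex optimization. The optimal population risk can be attained in nearly linear time, and the optimal empirical risk for nearly the cost of reading the data and running non-private SGD. The analysis never compares two trajectories. Privacy comes from a linear Gaussian mechanism, and utility comes from convexity and volume preservation. We do not know whether a single pass can attain the optimal risk with no logarithmic loss. Our results do not improve the known rates for non-convex objectives.

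\begin{thebibliography}{99}
\small
\bibitem{AMU} R. Arora, T. V. Marinov, E. Ullah. Private stochastic convex optimization: efficient algorithms for non-smooth objectives. arXiv:2002.09609, 2020.
\bibitem{AFKT} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{BFGT} R. Bassily, V. Feldman, C. Guzm\'an, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
\bibitem{BFTT} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
\bibitem{BGM} R. Bassily, C. Guzm\'an, M. Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS, 2021.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
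\bibitem{Bubeck} S. Bubeck. Convex optimization: algorithms and complexity. Foundations and Trends in Machine Learning, 2015.
\bibitem{BS} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{Resque} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
\bibitem{CSS} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{CMS} K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
\bibitem{CGT} C. Choquette-Choo, A. Ganesh, A. Thakurta. Near-optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. ALT, 2025.
\bibitem{Cut} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
\bibitem{HMC} S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. Physics Letters B, 1987.
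\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{FKT} V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. Physical Review Letters, 1997.
\bibitem{Kairouz} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
\bibitem{KLL} J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS, 2021.
\bibitem{LWMW} Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
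\bibitem{Lowy} A. Lowy. Optimal rates for pure $\eps$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
\bibitem{AggMo} J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.
\bibitem{MN} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. COLT, 2026.
\bibitem{NS} Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem{SU} T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
\bibitem{ZZMW} J. Zhang, K. Zheng, W. Mou, L. Wang. Efficient private ERM for smooth objectives. IJCAI, 2017.
\bibitem{ZTC} Q. Zhang, H. Tran, A. Cutkosky. Differentially private online-to-batch for smooth losses. NeurIPS, 2022.
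\end{thebibliography}

\appendix
\section{Appendix}

In Algorithm~\ref{alg:base}, let $s_t$ be the value of $s$ after step $t$, and let $s_0$ be its initial value. Let $z_t$ and $v_{\ell,t}$ be the values used to form $y_t$, and let $z_{T+1}$ be the final value of $z$.

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}
\emph{Volume preservation.} Condition on the vectors $\chi$. Draw all the $\zeta_A$ in advance, and store each in its own register $x_A$. The state of the algorithm is the tuple $(s,z,(x_A)_A)$. Its initial value
\[
\omega=(s_0,z_1,(\zeta_A)_A)
\]
has the density $\varphi$ of $\cN(0,\sigma^2I)$. Step $t$ applies three maps in turn:
\begin{enumerate}
\item add $z+\frac1m\sum_{A\ni t}x_A$ to $s$;
\item subtract $\eta\nabla f(w_0+s/(t+1),\xi_{i_t})$ from $z$ and from each $x_A$ with $A\ni t$;
\item possibly add a fixed vector $\chi$ to $z$.
\end{enumerate}
Each map translates some coordinates by a measurable function of the other coordinates, which it leaves unchanged. By Tonelli's theorem it preserves Lebesgue measure. Hence so does the composition of all the steps,
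\[
\Psi(\omega)=(s_T,z_{T+1},(\zeta'_A)_A).
\]
For any probability density $\psi$ on the state space we therefore have
\[
\E\,\frac{\psi(\Psi(\omega))}{\varphi(\omega)}=\int\psi(\Psi(\omega))\,d\omega=1 .
\]
This remains true after averaging over the vectors $\chi$.

\emph{Choice of $\psi$.} Let $R=T^4$. Take $\psi$ to be the centered product Gaussian density with variance $R^2\sigma^2$ in the $2d$ coordinates of $(s,z)$ and variance $\sigma^2$ in all others. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
0\ge\E\ln\frac{\psi(\Psi(\omega))}{\varphi(\omega)}
=-2d\ln R+\frac1{2\sigma^2}\,\E\Big[W+\|s_0\|^2+\|z_1\|^2-\frac{\|s_T\|^2+\|z_{T+1}\|^2}{R^2}\Big].
\end{equation}

\emph{A crude bound on the final state.} Write $|X|=(\E\|X\|^2)^{1/2}$, and recall that $\eta\|g_t\|\le\sigma\le\sigma\sqrt d$. Each $z_t$ is a centered Gaussian vector with variance at most $2\sigma^2$ per coordinate, plus at most $T$ terms $-\eta g_{t'}$. Thus $|z_t|\le(T+2)\sigma\sqrt d$. Likewise $|v_{\ell,t}|\le(T+1)\sigma\sqrt d$. Since $T\ge2$,
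\[
|s_T|\le\big(1+T(2T+3)\big)\sigma\sqrt d\le R\sigma\sqrt d,
\qquad |z_{T+1}|\le R\sigma\sqrt d .
\]
As $\E\|s_0\|^2=\E\|z_1\|^2=\sigma^2d$, the terms after $W$ in \eqref{eq:jensen} have nonnegative total expectation. Hence $\E W\le4\sigma^2d\ln R=16\sigma^2d\ln T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priv}}

\begin{proof}
Within an epoch, the blocks of each level $j<m$ form consecutive pairs, a left block followed by a right block. For a right block $A$, let $A^-$ be its left partner. For a block $A$ of level $j$, define
\[
Y_A=\begin{cases}\zeta_A&\text{if $A$ is a left block},\\
\zeta_A-(2m-1-j)\,\eta\,g(A^-)&\text{if $A$ is a right block}.\end{cases}
\]
Let $Z_e$ be the value of $z$ at the start of epoch $e$. Then $Z_{e+1}=Z_e-\eta\sum_{t\in\text{epoch }e}g_t+\chi_e$.

Fix a step $t$ in epoch $e$. Let $A_j$ be the level-$j$ block containing $t$, and let $H$ be the set of $j<m$ for which $A_j$ is a right block. The steps of $A_\ell$ before $t$ are the disjoint union of the $A_j^-$ with $j\in H$ and $j<\ell$. The steps of the epoch before $t$ are the disjoint union of the $A_j^-$ with $j\in H$. Thus
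\[
z_t=Z_e-\eta\sum_{j\in H}g(A_j^-),\qquad
v_{\ell,t}=\zeta_{A_\ell}-\eta\sum_{j\in H,\;j<\ell}g(A_j^-).
\]
In $mz_t+\sum_\ell v_{\ell,t}$, the vector $-\eta g(A_j^-)$ has coefficient $m+(m-1-j)$. Therefore
\begin{equation}\label{eq:tree}
y_t=Z_e+\frac1m\sum_{j=0}^{m-1}Y_{A_j}.
\end{equation}

Consider the process that outputs $s_0$, then each $Z_e$ at the start of its epoch and each $Y_A$ at the start of its block. By \eqref{eq:tree}, its outputs up to step $t$ determine $w_1,\dots,w_t$ without reference to the data. So it suffices to show that this process is $\nu$-zCDP.

Given the earlier outputs, each new output is a fresh Gaussian vector plus a function of those outputs and of gradients at points already determined. Let $S,S'$ differ at index $i$, and let $k(A)$ count the steps $t\in A$ with $i_t=i$. For a right block $A$, the conditional means of $Y_A$ under $S$ and $S'$ differ by at most $4m\eta L\,k(A^-)$. Over one level of one epoch, $\sum_Ak(A^-)^2\le k^2$. The conditional means of $Z_{e+1}$ differ by at most $2\eta Lk$. All other outputs have the same conditional law under $S$ and $S'$. Lemma~\ref{lem:zcdp} gives the zCDP parameter
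\[
Bm\cdot\frac{(4m\eta Lk)^2}{2\sigma^2}+(B-1)\cdot\frac{(2\eta Lk)^2}{2\sigma^2/B}
=\frac{2B(4m^3+B-1)k^2\eta^2L^2}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:util} and Corollary~\ref{cor:onepass}}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
Translate so that $w_0=0$. Put $x_t=s_t/(t+1)$ for $t\ge0$, so that $x_t=w_t$ for $t\ge1$, and
\[
y_t-u=(x_t-u)+t(x_t-x_{t-1}).
\]
The first step is the averaging inequality of \cite{NS,Cut}. By convexity,
\[
\langle g_t,y_t-u\rangle\ge(t+1)f(x_t,\xi_{i_t})-t f(x_{t-1},\xi_{i_t})-f(u,\xi_{i_t}).
\]
The pair $(x_{t-1},x_t)$ is independent of $\xi_{i_t}$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:anytime}
(T+1)\,\E[\cL(w_T)-\cL(u)]\le\E[\cL(s_0)-\cL(u)]+\E\sum_t\langle g_t,z_t-u\rangle+\frac1m\E\sum_{\ell,t}\langle g_t,v_{\ell,t}\rangle .
\end{equation}
The first term on the right is at most
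\[
L\,\E\|s_0-u\|\le\frac{\|u\|^2+\sigma^2d}{2\eta}+\frac{\eta L^2}2 .
\]
For the other two terms we use the identity
\[
\langle g,x\rangle=\frac{\|x\|^2-\|x-\eta g\|^2}{2\eta}+\frac\eta2\|g\|^2 .
\]
With $x=z_t-u$, the sum telescopes except at the $B-1$ additions of $\chi$. Each addition raises $\E\|z-u\|^2$ by $\sigma^2d/B$, and $\E\|z_1-u\|^2=\|u\|^2+\sigma^2d$. So the second term is at most
\[
\frac{\|u\|^2+2\sigma^2d}{2\eta}+\frac{\eta TL^2}2 .
\]
With $x=v_{\ell,t}$, the sum telescopes inside each block. By Lemma~\ref{lem:energy}, applied conditionally on the examples, and since $T\le4^m$, the third term is at most
\[
\frac{\E W}{2m\eta}+\frac{\eta TL^2}2\le\frac{16\ln2\cdot\sigma^2d}{\eta}+\frac{\eta TL^2}2 .
\]
As $\frac32+16\ln2<13$, the right side of \eqref{eq:anytime} is at most $(\|u\|^2+13\sigma^2d)/\eta+\eta L^2(T+1)$. Divide by $T+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onepass}]
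Here $k=1$ and $n/2<T\le n$. Take $\sigma^2=72m^3\eta^2L^2\ln(1/\delta)/\eps^2$. Theorem~\ref{thm:priv} gives $\nu=\eps^2/(9\ln(1/\delta))$, which implies $(\eps,\delta)$-DP. Put $M=T+936m^3n^2\rho^2$. Theorem~\ref{thm:util} with $w_0=0$ and $u=w^*$ bounds the excess risk by $(D^2/\eta+\eta L^2M)/T$. For $\eta=D/(L\sqrt M)$ this equals $2LD\sqrt M/T$, as claimed. Each step uses $O(dm)$ arithmetic operations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prox}}

Write $p=P_\lambda(c)$, and let $K$ be the ball of radius $L/\lambda$ around $c$. Since $\lambda(c-p)$ is a subgradient of $F(\cdot,S)$, we have $p\in K$. If $p'$ is the proximal point for a neighboring dataset, adding the two strong convexity inequalities gives $\lambda\|p-p'\|^2\le\frac{2L}n\|p-p'\|$. Hence
\begin{equation}\label{eq:sens}
\|p-p'\|\le\frac{2L}{\lambda n}.
\end{equation}

\begin{proof}
If $r\ge1$, return $c$. So assume $r<1$. Then $n\ge2$, $r\ge1/n$ and $b>\rho$.

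\emph{Step 1: a zCDP estimate.} We show that for any $\nu\in(0,1]$ there is a $\nu$-zCDP algorithm, with the stated complexity, whose output $x\in K$ satisfies
\begin{equation}\label{eq:step1}
\E\|x-p\|^2\le\frac{\|p-c\|^2}{128}+O\Big(\frac{L^2}{\lambda^2}\Big(\frac d{n^2\nu}+r^2\Big)\Big).
\end{equation}
Let $h(w)=\frac\lambda2\|w-c\|^2$ on $K$, and $h(w)=L\|w-c\|-\frac{L^2}{2\lambda}$ outside $K$. The losses $f+h$ are convex and $2L$-Lipschitz. Put $\Phi=F(\cdot,S)+h$, and let $\Pi_K$ be the projection onto $K$. Projecting lowers $h$ by $L\,\mathrm{dist}(w,K)$ and raises $F$ by at most this amount. So for every $w$,
\begin{equation}\label{eq:growthK}
\Phi(w)-\Phi(p)\ge\Phi(\Pi_Kw)-\Phi(p)\ge\frac\lambda2\|\Pi_Kw-p\|^2 .
\end{equation}

Let $m\ge10$ be the least integer with $N=2^m\ge r^{-2}+15n\ln n$. Set
\[
B=m^3\le N,\qquad T=BN,\qquad \eta=\frac{256}{\lambda T},\qquad \sigma=\frac{13\eta LT}{n\sqrt\nu}\ge2\eta L .
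\]
Then $N=O(n^2)$, $m=O(\log n)$ and $T=O((n\log n+r^{-2})\log^3n)$. Draw $i_1,\dots,i_T$ independently and uniformly. If some index occurs more than $k=2N/n$ times in some epoch, return $x=c$. Otherwise run Algorithm~\ref{alg:base} on the losses $f+h$ from $w_0=c$, and return $x=\Pi_Kw_T$.

The indices do not depend on the data. For accepted indices, Theorem~\ref{thm:priv} with Lipschitz constant $2L$ gives a zCDP parameter of at most
\[
\frac{10B^2k^2\eta^2(2L)^2}{\sigma^2}=\frac{160\,T^2\eta^2L^2}{n^2\sigma^2}\le\nu .
\]
For utility, first suppose that we never reject. Theorem~\ref{thm:util} with $\cL=\Phi$ and $u=p$, together with \eqref{eq:growthK}, gives
\[
\E\|\Pi_Kw_T-p\|^2\le\frac{\|p-c\|^2+13\sigma^2d}{128}+\frac{2048L^2}{\lambda^2T}.
\]
Here $\sigma=O(L/(\lambda n\sqrt\nu))$ and $1/T\le r^2$. By the Chernoff and union bounds, rejection has probability at most $nBe^{-N/(3n)}\le Bn^{-4}=O(n^{-2})$. On rejection the squared error is at most $L^2/\lambda^2$. Since $n^{-2}\le r^2$, this proves \eqref{eq:step1}.

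\emph{Step 2: $\delta>0$.} Take $\nu=b^2\eps^2/(9\ln(1/\delta))$ and $c'=x$. Then $d/(n^2\nu)=9\rho^2/b^2\le9r^2$, as required.

\emph{Step 3: $\delta=0$ and $d\ge\ln n$.} Let $\eps'=b\eps$, and note that $\eps'>\rho\eps\ge1/n$. Take $\nu=\eps'^2/(153d)$ in Step 1. Then $d/(n^2\nu)\le153r^2$, and $x$ is $(\eps',e^{-17d})$-DP by Lemma~\ref{lem:zcdp}.

For $0\le j\le J=\lceil\log_2n\rceil$, put $R_j=2^{-j}L/\lambda$ and $a_j=R_j/(16\sqrt d)$. Encode $x$ as a pair $(j,q)$. Here $j\le J$ is the largest index with $\|x-c\|\le R_j$, and $q\in\mathbb Z^d$ is $(x-c)/a_j$ with each coordinate rounded to a nearest integer. Then $\|q\|_1\le\sqrt d\,\|q\|\le17d$, and
\begin{equation}\label{eq:round}
\|c+a_jq-x\|\le\frac{R_j}{32}\le\frac{\|x-c\|}{16}+\frac L{\lambda n}.
\end{equation}
Let $Q$ be the distribution on pairs under which $j$ is uniform and the coordinates of $q$ are independent, with $\Pr(q_i=t)=2^{-|t|}/3$ for $t\in\mathbb Z$. With probability $\pi=n^{-2}$, replace the encoding by a sample from $Q$. Output $c'=c+a_jq$.

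For privacy, let $M_S$ be the law of the encoding. A pair $o=(j,q)$ with $\|q\|_1>17d$ has final probability $\pi Q(o)$ under every dataset. For any other pair, $J+1\le n$ gives $Q(o)\ge n^{-1}3^{-d}2^{-17d}\ge n^{-1}e^{-13d}$. Therefore $\eps'\pi Q(o)\ge n^{-4}e^{-13d}\ge e^{-17d}$, and for neighbors $S,S'$,
\begin{align*}
(1-\pi)M_S(o)+\pi Q(o)
&\le e^{\eps'}(1-\pi)M_{S'}(o)+(1+\eps')\pi Q(o)\\
&\le e^{\eps'}\big[(1-\pi)M_{S'}(o)+\pi Q(o)\big].
\end{align*}
So the output is $\eps'$-DP.

For utility, under $Q$ we have $\E q_i^2=4$, so $\E\|c+a_jq-p\|^2=O(L^2/\lambda^2)$. The replacement thus contributes $O(L^2r^2/\lambda^2)$. Without replacement, \eqref{eq:round} gives
\[
\|c'-p\|\le\frac{17}{16}\|x-p\|+\frac1{16}\|p-c\|+\frac L{\lambda n}.
\]
By \eqref{eq:step1} and Minkowski's inequality, the root mean square of the right side is at most $0.16\|p-c\|+O(Lr/\lambda)$. Since $2(0.16)^2<1/16$, the claim follows.

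\emph{Step 4: $\delta=0$ and $d<\ln n$.} Here we perturb an approximate solution, as in \cite{ZZMW}. Consider a convex function on a ball whose values lie in an interval of length $M$. The ellipsoid method (bisection if $d=1$) deterministically minimizes it to within $\theta M$ using $O(d^2\log(2/\theta))$ first-order evaluations, with $O(d^2)$ arithmetic operations each \cite[Section 2.2]{Bubeck}. Apply this to $\Phi$ on $K$, with $M=4L^2/\lambda$ and $\theta=1/(8n^2)$. After $O(n\log^3n)$ oracle calls, \eqref{eq:growthK} yields a point $x$ with $\|x-p\|\le L/(\lambda n)$.

By \eqref{eq:sens}, $x$ moves by at most $\Delta=4L/(\lambda n)$ between neighbors. Output $c'=x+\zeta$, where $\zeta$ has density proportional to $\exp(-b\eps\|\zeta\|/\Delta)$. This is $b\eps$-DP by the triangle inequality, and $\E\|\zeta\|^2=d(d+1)\Delta^2/(b\eps)^2=O(L^2r^2/\lambda^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ext}}

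\begin{proof}
Put $R=2D$. By adding a constant, which we subtract again at the end, assume $f(0)=2LR$. Then $f\ge0$ on the ball of radius $R$. Define
\[
\tau(w)=\max\{1,\|w\|/R\},\qquad \tilde f(w)=\tau(w)\,f\big(w/\tau(w)\big).
\]
Since $w/\tau(w)=\Pi_Rw$, this agrees with $f$ on the ball and is at least $f(\Pi_Rw)$.

For $\|x\|\le R$, let $a_x=f(x)-\langle\nabla f(x),x\rangle$. The subgradient inequality gives $a_x\le f(0)=2LR$, and the gradient bound gives $a_x\ge f(0)-2LR=0$. The subgradient inequality also gives
\[
\tilde f(w)\ge a_x\tau(w)+\langle\nabla f(x),w\rangle\qquad\text{for all }w,
\]
with equality when $x=\Pi_Rw$. So $\tilde f$ is a pointwise maximum of convex $3L$-Lipschitz functions. For $\|w\|>R$ and $x=\Pi_Rw$, a subgradient is $\nabla f(x)+a_xw/(R\|w\|)$. It can be computed from oracle calls at $x$ and at $0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cost}, \ref{thm:sc} and \ref{thm:cvx}}

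\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The weights $b_j$ of the two loops sum to at most $2\sum_{j\ge1}b_j=1$. In empirical mode, privacy follows by composition.

In population mode, the same sum shows that the data suffice. For $n\ge100$ we have $b_Jn\ge n^{0.41}/6\ge1$, so a round of weight $b$ uses $n'=\lfloor bn\rfloor\ge bn/2$ examples. The value of \eqref{eq:rho} for $n'$ examples is at most $2\rho/b\le r$, so Lemma~\ref{lem:prox} applies with privacy cost $1$. Each example enters at most one round. Earlier rounds do not depend on it, and later rounds are post-processing. This proves privacy.

There are at most $2J$ rounds, each with $r\ge\alpha$. Lemma~\ref{lem:prox} gives the stated complexity.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sc} and \ref{thm:cvx}]
Let $(\cL,w^\circ)$ be $(F(\cdot,S),\hat w)$ in empirical mode and $(G,w^*)$ in population mode. When $\mu>0$, we form $\cL$ from the extended losses.

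\emph{One round.} Consider $c'=\textsc{Round}(c,\lambda,b)$, and let $p$ be the exact proximal point for the data of this round. Condition on all earlier rounds, including the data they used. For any $u$ determined by them, we claim that
\begin{align}
\E\Big[\cL(p)+\frac\lambda2\|p-c\|^2\Big]&\le\cL(u)+\frac\lambda2\|u-c\|^2+O\Big(\frac{L^2\alpha^2}{\lambda b^2}\Big),\label{eq:a}\\
\E\|c'-p\|^2&\le\frac1{16}\E\|p-c\|^2+O\Big(\frac{L^2\alpha^2}{\lambda^2b^2}\Big).\label{eq:b}
\end{align}
Inequality \eqref{eq:b} is Lemma~\ref{lem:prox}. In empirical mode, \eqref{eq:a} holds with no error term by the definition of $p$.

In population mode, let $S'$ be the $n'$ fresh examples. We use the stability argument of \cite{SSSS}. Let $p^{(i)}$ be the proximal point after the $i$-th example $\xi_i'$ is replaced by an independent copy. Then $\E\,G(p)=\E f(p^{(i)},\xi_i')$. By \eqref{eq:sens} and averaging over $i$,
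\[
\E\,G(p)\le\E F(p,S')+\frac{2L^2}{\lambda n'} .
\]
Also $\E F(u,S')=G(u)$ and $1/n'\le2\alpha^2/b$. So \eqref{eq:a} again follows from the definition of $p$.

\emph{The first loop.} Let $\mu>0$. The ball of radius $D$ around $w^\circ$ lies in the region where $\cL$ is $\mu$-strongly convex. Using convexity along rays beyond that ball, we get
\[
\cL(w)-\cL(w^\circ)\ge\frac\mu2\min\{\|w-w^\circ\|,D\}^2\qquad\text{for all }w .
\]
Put $a=\|c-w^\circ\|$ and $e_b=L^2\alpha^2/(\mu b)^2$. Apply \eqref{eq:a} with $u=w^\circ$ and $\lambda=\mu/64$. This gives both
\[
\E\|p-c\|^2\le a^2+O(e_b)
\qquad\text{and}\qquad
\E\min\{\|p-w^\circ\|,D\}^2\le\frac{a^2}{64}+O(e_b).
\]
Since $\|w^\circ\|\le D$ and $\Pi_D$ is non-expansive,
\[
\|\Pi_Dc'-w^\circ\|\le\|c'-p\|+\|\Pi_Dp-w^\circ\|\le\|c'-p\|+2\min\{\|p-w^\circ\|,D\}.
\]
Squaring and using \eqref{eq:b},
\[
\E\|\Pi_Dc'-w^\circ\|^2\le2\cdot\frac{a^2}{16}+8\cdot\frac{a^2}{64}+O(e_b)=\frac{a^2}4+O(e_b).
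\]
For $\|x\|=2D$, Assumption~\ref{as:sc} gives $4\mu D^2\le f(x)+f(-x)-2f(0)\le4LD$, so $D\le L/\mu$. Also $4^{-J}\le n^{-2}\le\alpha^2$. The round of weight $b_j$ is followed by $j-1$ further rounds of this loop. Hence the point $c_0$ at its end satisfies
\begin{equation}\label{eq:warm}
\E\|c_0-w^\circ\|^2\le4^{-J}D^2+O\Big(\frac{L^2\alpha^2}{\mu^2}\Big)\sum_{j=1}^J4^{-(j-1)}\Big(\frac94\Big)^j=O\Big(\frac{L^2\alpha^2}{\mu^2}\Big).
\end{equation}

\emph{The second loop.} If $\mu=0$, put $c_0=0$. Let $\lambda_j=16^{j-1}\lambda_1$. Let $c_j$ and $p_j$ be the output and the exact proximal point of round $j$, and put $p_0=w^\circ$. Define
\[
V_j=\E\Big[\cL(p_j)+\frac{\lambda_{j+1}}2\|p_j-c_j\|^2\Big].
\]
Apply \eqref{eq:b}, using $\lambda_{j+1}=16\lambda_j$, and then \eqref{eq:a} with $u=p_{j-1}$:
\[
V_j\le\E\Big[\cL(p_j)+\frac{\lambda_j}2\|p_j-c_{j-1}\|^2\Big]+O\Big(\frac{L^2\alpha^2}{\lambda_jb_j^2}\Big)
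\le V_{j-1}+O\Big(\frac{L^2\alpha^2}{\lambda_jb_j^2}\Big).
\]
The errors decrease geometrically with ratio $9/64$, so they sum to $O(L^2\alpha^2/\lambda_1)$. By the Lipschitz property,
\[
\E\,\cL(c_J)\le\E\big[\cL(p_J)+L\|p_J-c_J\|\big]\le V_J+\frac{L^2}{2\lambda_{J+1}},
\]
and $\lambda_{J+1}=16^J\lambda_1\ge\lambda_1/\alpha^2$. Altogether,
\[
\E\,\cL(c_J)-\cL(w^\circ)\le\frac{\lambda_1}2\,\E\|c_0-w^\circ\|^2+O\Big(\frac{L^2\alpha^2}{\lambda_1}\Big).
\]
If $\mu=0$, then $\lambda_1=L\alpha/D$ and the right side is $O(LD\alpha)$. This proves Theorem~\ref{thm:cvx}. If $\mu>0$, then $\lambda_1=\mu$ and \eqref{eq:warm} makes the right side $O(L^2\alpha^2/\mu)$. By Lemma~\ref{lem:ext}, the original risk of $\Pi_{2D}c_J$ is at most $\cL(c_J)$, and the original risk of $w^\circ$ equals $\cL(w^\circ)$. This proves Theorem~\ref{thm:sc}.
\end{proof}

\end{document}
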